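# The Cost of Unequal Margins in Support Vector Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum utility support vector machine (MU-SVM) of Sun (2024) gives the two outcomes different margins through a parameter $\rho$, whose choice is left open. We prove two sharp lower bounds for unequal margins, $\rho\ne1/2$. The first concerns a linear probability model with symmetric costs, a slope of unknown sign, and a covariate taking about $n^{1/3}$ values. Average regret is at least of order $|2\rho-1|^{4/3}n^{-2/3}$ for every kernel and regularization constant chosen without the labels, and the bound extends to nonconvex even penalties. Equal margins attain $1/n$ with a rank-three kernel. The second bound allows smooth covariate-dependent costs and a continuous covariate in $d$ dimensions. It concerns a fixed Matérn kernel of integer order $m\ge2$, $m>3d/4$, with vanishing regularization of at least $n^{-\varsigma}$ for some $\varsigma<2m/d$. In every smooth model with a regular interior decision boundary, the best rate with a fixed $\rho\neq1/2$ is exactly $n^{-2/(d+2)}$. For $d\ge2$, data-driven regularization in this range does not help.

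Keywords: Class-specific margins, Cube root rate, Maximum utility estimation, Revealed preference, Support vector machine.

JEL Classification: C14, C44, C45

## 1 Introduction

A decision-maker sees a covariate $X$, must act before a binary outcome $Y$ is known, and loses $\psi(Y,X)$ if the action is wrong. Sun (2024) learns an action rule for this problem by minimizing a loss-weighted hinge criterion. The method fits a positive and a negative margin boundary, and a parameter $\rho\in(0,1)$ places the decision boundary between them.

For example, a lender who loses more on a default than on a refused good loan may wish to move the decision boundary toward the approved side. Sun suggests rules of thumb of this kind, based on costs and class shares, and asks for a simple way to select $\rho$. His Proposition 2 bounds utility regret by excess hinge risk for every $\rho$, so it does not separate the choices. We show that they can differ by a power of the sample size. There are two main results.

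First, unequal margins face a cube root barrier that no kernel removes (Theorem 2). We exhibit a parametric model with symmetric costs and a discrete covariate in which each fixed $\rho\ne1/2$ has average regret at least of order $|2\rho-1|^{4/3}n^{-2/3}$. The bound holds for any kernel and tuning chosen without the labels. It also covers the $\ell_1$ regularizers that Sun proposes for future study. It is sharp over general penalties, while an MU-SVM with $\rho=1/2$ attains $1/n$ (Proposition 3).

Second, asymmetric costs and class imbalance do not rescue unequal margins (Theorem 4). For Matérn kernels, in the range of orders and regularization given in Section 4, the best rate with $\rho\ne1/2$ is $n^{-2/(d+2)}$. This holds at each fixed smooth distribution with a regular interior boundary. When $m=2$ and $d\le2$, we check that equal margins are polynomially faster (Proposition 5).

Both results also limit what can be obtained from Sun's Proposition 2. In these settings its right-hand side obeys the lower bounds $n^{-2/3}$ and $n^{-2/(d+2)}$ even when $\rho=1/2$.

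Unequal margins have a long history. Li and Shawe-Taylor (2003) observe that they amount to shifting the threshold of an ordinary SVM. Cao et al. (2019) select them by optimizing an upper bound, and Kini et al. (2021) show their value for separable data. Chang et al. (2026) study the effect of imbalance on the linear SVM. Rates for kernel SVMs are usually derived through the excess hinge risk. In the unweighted version of our smooth setting, Blaschzyk and Steinwart (2019) obtain the upper bound $n^{-2/(d+2)+\varepsilon}$ in this way for localized Gaussian SVMs. Cabannes and Vigogna (2023) show that this route can be loose, and nearest neighbor rules attain $n^{-4/(d+4)}$ under comparable smoothness (Samworth (2012)). We know of no earlier lower bound on the rate caused by unequal margins.

Cube root rates are classical for particular estimators (Kim and Pollard (1990)). Plug-in rules are also known to improve on the guarantees of empirical risk minimization (Audibert and Tsybakov (2007), Hu et al. (2022)). Theorem 2 differs in that it ranges over function classes and penalties. Daniely et al. (2014) prove lower bounds for all kernels, but for adversarial labels rather than a parametric probability model.

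Our first proof uses cyclic monotonicity (Rockafellar (1966)). Its comparison of local noise with a bounded response is similar in spirit to Aizenman and Wehr (1990). The second proof uses an energy argument for compact support of the kind found in Bernis (1984).

Some cases lie outside our scope. We do not treat separable data. Theorem 2 uses a grid that depends on $n$ and does not cover cross-validation. Theorem 4 covers cross-validation of the regularization constant when $d\geq2$, but keeps the kernel fixed.

Section 2 sets up the problem. Sections 3 and 4 state the two bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Basic Setting

### 2.1 The framework

The sample $\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d. with $Y_i\in\{-1,1\}$, and $E_n$ denotes the sample mean. Let
$$P(x)=\Pr(Y=1\mid X=x),\quad b=\psi(1,\cdot)+\psi(-1,\cdot),\quad c=\psi(-1,\cdot)/b,\quad z=P-c .$$
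The optimal action is $\operatorname{sign}z(x)$. Thresholding a score $u$ at $t$ has regret
$$R_t(u)=E\big[b(X)|z(X)|\,1\{(u(X)-t)z(X)\le0\}\big],$$
where $X$ is a new draw.

Put $q^+=(1-\rho)/\min(\rho,1-\rho)$ and $q^-=\rho/\min(\rho,1-\rho)$, and let $q_Y=q^\pm$ when $Y=\pm1$. For a kernel $\mathcal K$ with RKHS norm $\|\cdot\|$, the MU-SVM minimizes
$$E_n\big[\psi\,(q_Y-Yf(X))_+\big]+\tfrac12\mu\bar\psi\,(\|f_{\mathcal K}\|^2+\kappa_c^2),\qquad\bar\psi=E_n\psi,$$
over $f=\kappa_0+f_{\mathcal K}-\kappa_cc$ with $\kappa_c\ge0$. It acts according to the sign of $f$.

### 2.2 Margins as thresholds

Let $\hat u_\lambda$ be any minimizer of
$$E_n\big[\psi\,(1-Yu(X))_+\big]+\tfrac\lambda2(\|u_{\mathcal K}\|^2+\kappa^2),\qquad u=\kappa_0+u_{\mathcal K}-\kappa c,\quad\kappa\ge0.\tag{1}$$
Let $H(u)$ be the excess of $E[\psi(1-Yu)_+]$ over its infimum among measurable functions.

**Lemma 1** *Let $t=2\rho-1$, $q=(q^++q^-)/2\ge1$ and $\lambda=q\mu\bar\psi$.*

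*(i) The MU-SVM solutions are the functions $q(\hat u_\lambda-t)$. They have regret $R_t(\hat u_\lambda)$ and excess surrogate risk $qH(\hat u_\lambda)$.*

*(ii) For every score $u$, $H(u)\ge\int_{-1}^1R_{t'}(u)\,dt'$.*

Part (i) is the reduction of Li and Shawe-Taylor (2003). The level-set representation behind part (ii) is also known; see Kitagawa et al. (2026).

## 3 A Lower Bound for General Penalties

In this section $\psi\equiv1$, the covariate is uniform on $\{x_j=j/N:1\le j\le N\}$, and
$$P(x)=\tfrac12+\tfrac14s(\theta-x),\qquad s\in\{-1,1\},\quad\theta\in[\tfrac13,\tfrac23].\tag{2}$$
A score is a vector $u\in\mathbb R^N$. We consider any measurable choice of
$$\hat u\in\arg\min_u\ E_n(1-Yu(X))_++\Omega(u).\tag{3}$$
The penalty $\Omega:\mathbb R^N\to[0,\infty]$ may depend on $n$, $N$ and $X_1,\dots,X_n$, but not on the labels. We call it *admissible* if the minimum is attained and either $\Omega(0)=0$ or $\Omega=\infty$ outside $[-1,1]^N$. It need not be convex, and a function class is imposed by setting $\Omega=\infty$ outside the class. Since $\bar\psi=1$ and $c$ is constant, every MU-SVM has the form (3) with an admissible even penalty.

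Write $\bar R_{t,s}=3\int_{1/3}^{2/3}E_{s,\theta}R_t(\hat u)\,d\theta$ for the average regret.

**Theorem 2** *There are universal constants $K\ge2$ and $k_0>0$ with the following property. Let $\tau\in(0,2)$, $n\ge n_0(\tau)$ and $N=\lceil K(n/\tau^2)^{1/3}\rceil$, and let $\Omega$ be admissible.*

*(i) If $t,t'\in(-1,1)$ and $t-t'=\tau$, then $\bar R_{t,1}+\bar R_{t',1}\ge k_0(\tau^2/n)^{2/3}$.*

*(ii) If $\Omega$ is even and $2|t|=\tau$, then $\bar R_{t,1}+\bar R_{t,-1}\ge k_0(\tau^2/n)^{2/3}$.*

Part (i) says that no penalty makes two separated values of $\rho$ beat the cube root rate. Part (ii) says that, when the sign of the slope is unknown, an even penalty can beat it only at $\rho=1/2$.

Two consequences follow by taking $\tau=1$. By Lemma 1(ii), the average excess hinge risk of (3) is at least $k_0n^{-2/3}$. Also, for scores with values $\pm1$, all thresholds give the same rule and (3) is the maximum utility estimator of Elliott and Lieli (2013). That estimator therefore has average regret at least $k_0n^{-2/3}/2$, whatever its class of rules and label-free penalty.

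Some restriction such as discreteness is needed at this level of generality. With a continuous covariate, the zero penalty has a minimizer that copies the labels at the sample points and follows the least squares decision elsewhere.

**Proposition 3** *In model (2), there are universal constants $C$ and $N_0$ such that the following hold for $N\ge N_0$ and both values of $s$.*

*(i) The MU-SVM with $\rho=1/2$, $\mu=1$ and a suitable kernel of rank three has $\bar R_{0,s}\le C/n$.*

*(ii) If $0<|t|\le1/2$ and $N\ge(n/t^2)^{1/3}$, some admissible even penalty has $\bar R_{t,s}\le C\{n^{-1}+(t^2/n)^{2/3}\}$.*

Thus both exponents in Theorem 2(ii) are exact.

## 4 Kernel Rules with Asymmetric Costs

Fix an integer $m\ge2$ with $m>3d/4$. We use the Matérn kernel whose RKHS is $H^m(\mathbb R^d)$, with inner product $\langle u,v\rangle=\int u\,(1-\Delta)^mv$.

**Assumption 1** *(i) $X$ has a density $p$ on $\mathcal X=[0,1]^d$, and $p$ and $b$ are positive and Lipschitz there. (ii) $P$ and $c$ map $\mathcal X$ into $(0,1)$ and are restrictions of $C^2$ and $C^{2m}$ functions, respectively. (iii) The set $\{z=0\}$ is nonempty and lies in the interior of $\mathcal X$, and $\nabla z\ne0$ on it.*

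The assumption permits any cost ratio and any class shares. Constants in this section may depend on the distribution and the utility.

**Theorem 4** *Let Assumption 1 hold and fix $\varsigma\in(0,2m/d)$.*

*(i) Let $d\ge2$. For all $\delta,t_0\in(0,1)$ there are $\lambda_0,k_1>0$ such that, for large $n$, with probability at least $1-\delta$,*
$$R_t(\hat u_\lambda)\ge k_1\max\{\lambda^{2/(2m+1)},\,n^{-2/(d+2)}\}$$
*simultaneously for all $\lambda\in[n^{-\varsigma},\lambda_0]$ and $t_0\le|t|<1$.*

*(ii) Let $d\ge1$ and fix $\rho\ne1/2$. For every nonrandom $\mu_n\to0$ with $\mu_n\ge n^{-\varsigma}$, the expected regret of the MU-SVM is at least a positive multiple of $n^{-2/(d+2)}$ for large $n$.*

*(iii) For every fixed $\rho$, the choice $\mu_n=n^{-(2m+1)/(d+2)}$ gives expected regret $O(n^{-2/(d+2)})$.*

Part (i) applies even to an oracle who knows the distribution and tunes within the stated range after seeing the sample. Since $2m/d>3/2$, the range can be taken to contain Sun's cross-validation grid, on which $\mu$ has order $1/n$. By Lemma 1(ii), with $t_0=1/2$, the same bound holds for $H(\hat u_\lambda)$.

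The exclusion of $\rho=1/2$ is necessary, as the following case shows.

**Proposition 5** *Let Assumption 1 hold with $m=2$ and $d\le2$. The MU-SVM with $\rho=1/2$ and $\mu_n=n^{-5/(d+4)}$ has expected regret $O(n^{-4/(d+4)})$.*

The costs drop out because the weights $\psi$ have already balanced the two classes at the optimal boundary. Under enough smoothing, the fitted score crosses that boundary along an odd curve of width $h=\lambda^{1/(2m+1)}$. A nonzero threshold then misplaces the boundary by order $h$ and costs $h^2$. Once $h$ falls to order $n^{-1/(d+2)}$, the score begins to follow the noise.

## 5 Conclusion

In the two settings studied here, unequal margins impose a sharp limit on the rate of convergence. With symmetric costs and a discrete covariate, no kernel avoids the cube root rate. With a fixed Matérn kernel and a smooth model, the limit is $n^{-2/(d+2)}$ regardless of costs and class shares. In each setting we gave cases where equal margins are polynomially faster, which supports $\rho=1/2$ as the default. We have not determined whether a bound like Theorem 4 holds for the Gaussian kernel with a tuned bandwidth.

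## 6 Appendix of Proofs

We write $\lesssim$ and $\asymp$ for relations that hold up to constants.

**Proof of Lemma 1.** We have $q^\pm=q(1\mp t)$. Substituting $f=q(u-t)$ therefore turns the MU-SVM criterion into $q$ times (1), which proves part (i). Clipping $u$ to $\bar u\in[-1,1]$ does not increase the hinge loss, and $H(\bar u)=E[b|z|\,|\bar u-\operatorname{sign}z|]$. The last factor is the length of the set of thresholds in $(-1,1)$ that give the wrong action. This proves part (ii). ■

**Proof of Theorem 2.** We prove part (i) in a slightly stronger form. The threshold $t$ is applied to one selection $\hat u$ from (3), and $t'$ to a possibly different selection $\tilde u$.

**Step I: A revealed preference inequality.** Let $n_j$ be the number of observations at $x_j$, let $S_j$ be the number of positive ones, and put $\bar n=n/N$. For fixed $\tau$ we have $N^2\asymp\bar n$. We condition on covariates with $\bar n/2\le n_j\le2\bar n$ for all $j$, an event whose probability tends to one.

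Given $S$, the positions of the positive labels in each cell are uniform, whatever $\theta$ is. We generate them from independent random orderings of the cells and condition on these orderings too. Then $\hat u$ and $\tilde u$ are functions of $S$.

Multiplied by $n$, the criterion (3) equals $-\sum_jS_j\varphi(u_j)$ plus a term free of $S$, where $\varphi(y)=(1+y)_+-(1-y)_+$. This function is increasing and equals $2y$ on $[-1,1]$. Let $\Phi(S)$ and $\tilde\Phi(S)$ be the vectors with entries $\varphi(\hat u_j)$ and $\varphi(\tilde u_j)$.

Take three count vectors $S,S',S''$. At $S$, the score $\hat u(S)$ is at least as good as $\tilde u(S'')$. At $S''$, the score $\tilde u(S'')$ is at least as good as $\hat u(S')$. At $S'$, the score $\hat u(S')$ is at least as good as $\hat u(S)$. When we add these inequalities, the terms free of the counts cancel. Doing the same with $S$ and $S'$ alone, we obtain
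$$(S'-S)\cdot\big(\Phi(S')-\Phi(S)\big)\ \ge\ \max\big\{0,\ (S''-S)\cdot\big(\Phi(S')-\tilde\Phi(S'')\big)\big\}.\tag{4}$$

If $n_j/8\le S_j\le7n_j/8$ for all $j$, then
$$\|\Phi(S)\|_1\le32N.\tag{5}$$
This is clear for scores in $[-1,1]^N$. If $\Omega(0)=0$, comparison with $u=0$ gives $\sum_jn_j|\hat u_j|/8\le n$, and $|\varphi(y)|\le2|y|$.

**Step II: A path of samples.** Fix $a\in[1/4,3/4]$ and consider the values $\theta_k=(k+a)/N$ in $[1/3,2/3]$, with $s=1$. Let $P_j^k$ be $P(x_j)$ under $\theta_k$. With independent standard normal $G_1,\dots,G_N$, put
$$y_j^k=n_jP_j^k+\sqrt{n_jP_j^k(1-P_j^k)}\,G_j,$$
and let $S_j^k$ be the integer nearest to $y_j^k$.

By Stirling's formula, the ratio of the mass function of $S_j^k$ to the binomial one is $1+O((1+|y|^3)/\sqrt{\bar n})$ at standardized values $|y|\le\bar n^{1/7}$. The remaining tails are smaller than any power of $\bar n$. The squared Hellinger distance is thus $O(1/\bar n)$ per cell and $O(N/\bar n)=o(1)$ in total. So $S^k$ is within $o(1)$, in total variation, of the count vector under $\theta_k$.

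Let $T^k$ be $S^k$ with its $(k+1)$-th entry raised by $v=\lfloor a_1\sqrt{\bar n}\rfloor$. For a small universal $a_1>0$, the laws of $T^k$ and $S^k$ are within $1/10$ in total variation.

The optimal action at $x_{k+1}$ is $-1$ under $\theta_k$ and $+1$ under $\theta_{k+1}$. Define the sum of conditional error probabilities
$$p_k=\Pr\nolimits_{\theta_{k+1}}(\hat u_{k+1}\le t)+\Pr\nolimits_{\theta_k}(\tilde u_{k+1}\ge t').$$
Let $\Phi^k=\Phi(S^k)$ if $|S_j^k-n_jP_j^k|\le\bar n^{2/3}$ for all $j$, and let $\Phi^k=0$ otherwise. The second case has probability smaller than any power of $n$. Applying (4) to $S^k,S^{k+1},T^k$ gives
$$E\big[(S^{k+1}-S^k)\cdot(\Phi^{k+1}-\Phi^k)\big]\ge2v\tau(4/5-p_k)-o(1).\tag{6}$$

**Step III: Summation by parts.** The sum over $k$ of the left-hand side of (6) consists of two boundary terms and
$$-\sum_kE\Big[E\big(S^{k+1}-2S^k+S^{k-1}\mid S^k\big)\cdot\Phi^k\Big].\tag{7}$$
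When $\Phi^k\ne0$, the entries of $S^{k\pm1}-S^k$ are $O(\bar n/N)$. By (5), the boundary terms are at most $C\bar n$ with $C$ universal.

We claim that every entry of the conditional expectation in (7) is uniformly $o(1)$ when $\Phi^k\neq0$. Since $P_j^k$ is affine in $k$, the second difference of $y_j^k$ is $O(\bar n^{2/3}/N^2)=o(1)$. It remains to treat the three rounding errors.

Given $S^k$, the variable $y_j^k$ has density $1+O(\bar n^{-1/3})$ on a unit interval. Each of $y_j^{k\pm1}$ is an affine function of it with slope $1+O(1/N)$. The rounding error is a bounded function with period one and mean zero. Each rounding error therefore has conditional mean $O(\bar n^{-1/3}+1/N)$, which proves the claim. By (5), the sum (7) is $o(N^2)=o(\bar n)$.

**Step IV: Conclusion.** There are about $N/3$ indices $k$. By (6) and Step III, the average of $4/5-p_k$ is at most
$$C\sqrt{\bar n}/(N\tau)\le CK^{-3/2}.$$
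For large $K$, the average of $p_k$ is thus at least $1/2$. Each error counted in $p_k$ costs at least $1/(8N^2)$. Integrating over $a$ and removing the conditioning bounds the sum of the two average regrets below by a universal multiple of $N^{-2}$. This proves part (i).

For part (ii), reverse all labels, compute $\hat u$, and change its sign. Since $\Omega$ is even, this is another selection from (3). Its regret at threshold $-t$ under $s=1$ has the law of the regret of $\hat u$ at threshold $t$ under $s=-1$. Apply the result just proved to these two selections. ■

**Proof of Proposition 3.** Suppose that the probability of an error at $x_j$ is $\lesssim\min\{1,(D_0/|\theta-x_j|)^4\}+n^{-1}$. Integration over $\theta$ then gives average regret $\lesssim D_0^2+n^{-1}$. By symmetry we may take $s=1$. Write $\ell^*(x)=(\theta-x)/2=E(Y\mid X=x)$.

Part (i). Let $I_1=[0,\frac14]$, $I_2=(\frac14,\frac34]$ and $I_3=(\frac34,1]$. Put $\phi_0=20(1_{I_1}-1_{I_3})$. Let $\phi_1,\phi_2$ be an $L^2(X)$-orthonormal basis of the functions that are affine on $I_2$ and zero elsewhere. Take $\mathcal K(x,x')=\sum_{l=0}^2\phi_l(x)\phi_l(x')$. We show that, outside an event of exponentially small probability, the solution is
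$$u=\phi_0/20+\textstyle\sum_{l=1}^2E_n[Y\phi_l]\,\phi_l .$$

On $I_2$ this function differs from $\ell^*$ by a sub-Gaussian error of scale $n^{-1/2}$, so $|u|<1$ there. Optimality requires weights $\xi_i\in[0,1]$, equal to one when $Y_iu(X_i)<1$, such that the sums $a_l=E_n[\xi Y1_{I_l}]$ satisfy
$$a_1+a_2+a_3=0,\qquad a_1-a_3=1/400.$$
Up to arbitrarily small sampling and grid errors, $|a_2|\le1/24$. We therefore need values with $|a_1|,|a_3|\le1/48+1/800<5/192$. Up to the same errors, the free weights let $a_1$ and $a_3$ range over intervals containing $[-5/192,5/192]$. So $u$ is optimal.

The coefficients are unique by strict convexity. The intercept is unique because $a_1$ and $a_3$ are interior to their ranges. Hence we may take $D_0=n^{-1/2}$.

Part (ii). Let $\ell$ range over $\pm(\vartheta-x)/2$ with $\vartheta\in[0,1]$. Allow the scores $u=\ell+|t|\operatorname{sign}\ell$, where $\operatorname{sign}0$ may be either of $\pm1$. Set $\Omega(u)=\frac12E_n\ell^2$ for these scores and $\Omega=\infty$ otherwise. This penalty is admissible and even. Thresholding $u$ at $t$ gives $\operatorname{sign}\ell$ wherever $\ell\ne0$.

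With $\varepsilon=Y-\ell^*(X)$, comparison with $\ell^*$ yields
$$\tfrac12E_n(\hat\ell-\ell^*)^2\le E_n[\varepsilon(\hat\ell-\ell^*)]+|t|\,E_n[\varepsilon(\operatorname{sign}\hat\ell-\operatorname{sign}\ell^*)].$$
Let $W(y)$ be the largest value of $|E_n[\varepsilon1_I]|$ over intervals $I$ of length at most $y$ with an endpoint at $\theta$. The Doob and Rosenthal inequalities give $EW(y)^4\lesssim(y/n)^2$ for $y\ge\max(1/N,1/n)$.

If $\hat\ell$ has the wrong slope, the left-hand side is at least half the sample variance of $X$. The right-hand side is bounded by a variable with fourth moment $O(n^{-2})$, so this event has probability $O(n^{-2})$.

Otherwise $D=|\hat\vartheta-\theta|$ satisfies $D^2/8\le D|E_n\varepsilon|/2+2|t|W(D)$. For $y\ge D_0=n^{-1/2}+(t^2/n)^{1/3}$, Markov's inequality gives
$$\Pr(y\le D<2y)\lesssim n^{-2}y^{-4}+t^4n^{-2}y^{-6}\lesssim(D_0/y)^4.$$
An error at $x_j$ requires $D\ge|\theta-x_j|$, so summing over dyadic $y$ finishes the proof. ■

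From now on Assumption 1 is in force. Put $\epsilon_n=n^{-1/(d+2)}$ and
$$A=pP\psi(1,\cdot),\qquad B=p(1-P)\psi(-1,\cdot),\qquad g=A-B=pbz,$$
and let $a_0=\min_{\mathcal X}\min(A,B)>0$. We need four lemmas.

**Lemma 6** *There is an odd function $F:\mathbb R\to[-1,1]$ that equals $\operatorname{sign}y$ for large $|y|$ and satisfies*
$$(-1)^mF^{(2m)}=y-\nu .$$
*Here $\nu$ is a locally finite signed measure whose positive and negative parts are supported on $\{F=1\}$ and $\{F=-1\}$. The derivatives of $F$ up to order $2m-1$ are bounded.*

**Proof.** Minimize $\int(|y|-yF)+\frac12\int(F^{(m)})^2$ over $F\in H^m_{\rm loc}$ with $|F|\le1$. A minimizer exists by weak compactness and Fatou's lemma. By convexity and symmetry we may take it odd.

Define $\nu=y-(-1)^mF^{(2m)}$ as a distribution. One-sided variations give $\nu\ge0$ on $\{F>-1\}$ and $\nu\le0$ on $\{F<1\}$. This proves the claim about $\nu$.

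Let $v=1-F$ and $e(a)=\int_a^\infty\{yv+\frac12(v^{(m)})^2\}$ for $a\ge1$. Replace $v$ by $\chi v$, where $\chi$ falls smoothly from one to zero on $[a,a+l]$. Minimality and the interpolation inequality on this interval give
$$e(a)\le C(e_1+l^{-2m-1}e_1^2),\qquad e_1=e(a)-e(a+l).$$
Taking $l=e(a)^{1/(2m+1)}$ gives $e(a+l)\le(1-1/(2C))e(a)$. On iteration, $e$ decays geometrically and the step lengths have a finite sum. So $v$ vanishes beyond a finite point. Then $F^{(2m)}$ is a finite measure with compact support, which bounds the lower derivatives. ■

Near $\{z=0\}$, define the positive Lipschitz function $\omega=(pb/|\nabla z|^{2m})^{1/(2m+1)}$.

**Lemma 7** *For small $h$ there is $u_0\in C_c^\infty(\mathbb R^d)$, independent of $h$ outside $\mathcal X$, with the following properties.*

*(i) On $\mathcal X$, $|u_0|\le1$, and $u_0=\operatorname{sign}z$ where $|z|\ge C_1h$. Near $\{z=0\}$, $u_0=F(\omega z/h)+O(h)$. Also $|\nabla^ku_0|\lesssim h^{-k}$ for $k\le m$, and $\|u_0\|^2\lesssim h^{1-2m}$.*

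*(ii) Let $\alpha=h^{2m+1}[(1-\Delta)^m-1]u_0$. Where $|z|\lesssim h$, we have $\alpha=g-\pi+O(h^2)$ for a function $\pi$ with*
$$|\pi|\le a_0,\qquad\pi_+(1-u_0)+\pi_-(1+u_0)\lesssim h^2|\pi|.$$
*Moreover, $\int_Q|\pi|\lesssim h|Q|$ for cubes $Q$ of side $\asymp h$ in this region.*

**Proof.** Mollify $\omega$ and $z$ at scale $h$ with an even kernel, and let $\phi$ be the product of the results. The first factor has $k$-th derivatives $O(h^{1-k})$ for $k\ge1$. The second has $k$-th derivatives $O(h^{2-k})$ for $k\ge2$. Hence, where $|z|\lesssim h$,
$$\phi=\omega z+O(h^2),\qquad\nabla\phi=\omega\nabla z+O(h),\qquad\nabla^k\phi=O(h^{2-k})\quad(k\ge2).$$
In particular, $|\nabla\phi|^{2m}\phi=g+O(h^2)$ there.

Mollify $F$ and $\nu$ at scale $Mh$ with an even kernel, obtaining $\tilde F$ and $\tilde\nu$. They satisfy the equation of Lemma 6. Set $u_0=\tilde F(\phi/h)$ near $\{z=0\}$ and $u_0=\operatorname{sign}z$ elsewhere in $\mathcal X$. This function is locally constant near $\partial\mathcal X$, and we extend it in a fixed way. Part (i) follows.

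In the chain rule for $\alpha$, the only term containing $\tilde F^{(2m)}$ is $|\nabla\phi|^{2m}\phi-\pi$, where
$$\pi=h|\nabla\phi|^{2m}\tilde\nu(\phi/h).$$
Every other term is $O(h^2)$. We have $|\pi|\le C/M+O(h)\le a_0$ for a large fixed $M$.

A point with $\tilde\nu>0$ lies within $Mh$ of a point where $F=1$ and $F'=0$. So $1-\tilde F\lesssim h^2$ there, and the negative part is symmetric. Finally, on $Q$ some partial derivative of $\phi$ is bounded away from zero. Integrating along that coordinate gives $\int_Q|\tilde\nu(\phi/h)|\lesssim|Q|$. ■

**A partition.** Fix a reference value $\bar\lambda$, a side $r$ with $1/r$ an integer, and a small width $w$ such that
$$\bar\lambda\asymp wr^{2m},\qquad r\lesssim w,\qquad nr^dw^2\gtrsim1,\qquad nr^d\ge n^{a}\tag{8}$$
for a fixed $a>0$. Let $u_0$ be given by Lemma 7 with $h=w$. For $\lambda\in[\bar\lambda/2,2\bar\lambda]$, write
$$\hat u_\lambda=\kappa_0+u_{\mathcal K}-\kappa c,\qquad v=\hat u_\lambda-u_0,\qquad D^2=\|u_{\mathcal K}-u_0\|^2+\kappa^2.$$
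Then $\int_{\mathcal X}|\nabla^mv|^2\lesssim D^2$.

Divide $\mathcal X$ into cubes of side $r$. Call a cube *inner* if $\min|z|<C_2w$ on it, and set $\gamma_Q=w$ for these cubes. We take $C_2\ge C_1$ so large that order $w/r^d$ inner cubes lie in each of $\{z\ge w\}$ and $\{z\le-w\}$.

Since $m>3d/4$, we can fix $\beta\in(1/(2m-d),2/d)$. For each remaining cube put $j=\min|z|/w$, and split the cube into $\lceil j^\beta\rceil^d$ equal *outer* cubes. For these choose $\gamma_Q\asymp jw$ with $\gamma_Q\le\min(a_0,\min_Q|g|)$. On every cube, $|g|\lesssim\gamma_Q$.

For a cube $Q$ of side $l$, let $\mathcal M_Q$ be the monomials of degree below $m$ in coordinates that map $Q$ onto $[0,1]^d$. Define
$$[v]_Q^2=l^{2m-d}\int_Q|\nabla^mv|^2,\qquad\|v\|_Q=[v]_Q+\max_{e\in\mathcal M_Q}\frac1{|Q|}\Big|\int_Qev\Big|,\qquad\langle v\rangle_Q=\min(1,\|v\|_Q).$$
By the Bramble–Hilbert lemma, $\|\cdot\|_Q$ is equivalent to the rescaled $H^m$ norm. It dominates the supremum and the rescaled $C^{1/2}$ norm. Since $2m\beta>1$,
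$$\gamma_Q|Q|\,[v]_Q^2\lesssim\lambda\int_Q|\nabla^mv|^2.\tag{9}$$

Let $\Lambda_Q=E_n\big[1_Q\psi\{(1-Y\hat u_\lambda)_+-(1-Yu_0)\}\big]$. Comparing $\hat u_\lambda$ with the feasible point $u_0$ in (1) gives
$$\sum_Q\Lambda_Q+\lambda\langle u_0,u_{\mathcal K}-u_0\rangle+\tfrac\lambda2D^2\le0.\tag{10}$$

On each cube we use a bounded number of nonrandom weights $\xi(x,y)\in[0,1]$, including $1\{y=1\}$ and $1\{y=-1\}$. Let
$$Z_Q=\max_\xi\sup_{\|f\|_Q\le1}\big|(E_n-E)[1_Q\psi\xi Yf]\big|.$$
Each supremum is equivalent to the norm of a centered mean of Hilbert-valued variables bounded by $C1_Q(X_i)$. By (8), $n|Q|\gtrsim(nr^d)^{1-\beta d/2}$, which is at least a positive power of $n$. Symmetrization and the Kahane–Khintchine inequality therefore give
$$EZ_Q^k\lesssim(|Q|/n)^{k/2}\quad\text{for each fixed }k\geq2.\tag{11}$$
Hence the event $\mathcal G$ that $Z_Q\le|Q|(n|Q|)^{-1/4}$ for all cubes has probability $1-O(n^{-2})$.

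Given a nonrandom function $\pi$ with $-B\le\pi\le A$, take $\xi(x,1)=1-\pi_+/A$ and $\xi(x,-1)=1-\pi_-/B$. The inequality $(1-yu)_+\ge\xi(1-yu)$ yields
$$\Lambda_Q\ge-\int_Q(g-\pi)v-Z_Q\|v\|_Q-T_Q,\tag{12}$$
where $T_Q=E_n[1_Q\psi(1-\xi)(1-Yu_0)]\ge0$ has mean $\int_Q\{\pi_+(1-u_0)+\pi_-(1+u_0)\}$.

**Lemma 8** *For large $n$, the following hold on $\mathcal G$ for all $\lambda\in[\bar\lambda/2,2\bar\lambda]$.*

*(i) Each cube is either tame, meaning $\|v\|_Q\le C(\langle v\rangle_Q+[v]_Q)$, or wild, meaning $\|v\|_Q\ge1$ and $\Lambda_Q\ge\frac12a_0|Q|\,\|v\|_Q$.*

*(ii) Let $\mathcal E_{\rm out}=\sum_{\rm outer}\gamma_Q|Q|\langle v\rangle_Q^2$. For each fixed $\varepsilon>0$,*
$$\sum_{\rm outer}\Lambda_Q+\varepsilon\lambda D^2\ge C^{-1}\mathcal E_{\rm out}-V_0,$$
*where $V_0\ge0$ does not depend on $\lambda$ and $EV_0\lesssim1/(nr^d)$.*

**Proof.** Part (i). Use $(1-yu)_+\ge-\xi yu$ with the weights $a_0e1\{y=1\}/A$ and $a_0e1\{y=-1\}/B$, for $e\in\mathcal M_Q$. We have $\|u_0\|_Q\lesssim1$, and $E_n[1_Q\psi]\lesssim|Q|$ on $\mathcal G$. Thus
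$$\Lambda_Q\ge a_0|Q|(\|v\|_Q-[v]_Q)-Z_Q\|v\|_Q-C|Q|.$$
Since $Z_Q=o(|Q|)$, the cube is wild if $\|v\|_Q$ exceeds a large multiple of $1+[v]_Q$. Otherwise it is tame.

Part (ii). On an outer cube, apply (12) with $\pi=g\pm\gamma_Qe$. This function lies in $[-B,A]$ and has the sign of $u_0=\pm1$, so $T_Q=0$. We obtain
$$\Lambda_Q\ge\gamma_Q|Q|(\|v\|_Q-[v]_Q)-Z_Q\|v\|_Q.$$
If $Z_Q\le\gamma_Q|Q|/2$, the right-hand side is at least $\frac12\gamma_Q|Q|(\|v\|_Q-[v]_Q)-Z_Q[v]_Q$. If $Z_Q>\gamma_Q|Q|/2$ and $Q$ is tame, it is at least $-CZ_Q(1+[v]_Q)$. Wild cubes satisfy the bound in part (i). In all three cases, Young's inequality and (9) give, for any fixed $\varepsilon'>0$,
$$\Lambda_Q+\varepsilon'\lambda\int_Q|\nabla^mv|^2\ge C^{-1}\gamma_Q|Q|\langle v\rangle_Q^2-CV_Q,$$
where
$$V_Q=Z_Q1\{Z_Q>\gamma_Q|Q|/2\}+Z_Q^2\,l^{2m-d}/\bar\lambda.$$
Note that $n\gamma_Q^2|Q|\asymp nr^dw^2j^{2-\beta d}$. By (8), and by (11) with $k$ large,
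$$EV_Q\lesssim\frac{|Q|}{nr^dw}\big(j^{-2}+j^{-\beta(2m-d)}\big).$$
Both exponents exceed one, and the cubes with $j\le j_0$ have volume $\lesssim j_0w$. So $\sum EV_Q\lesssim1/(nr^d)$. ■

**Lemma 9** *Let $h\gtrsim\epsilon_n$ be small, and take $\bar\lambda=h^{2m+1}$ and $r\asymp w=h$. Put $\mathcal E=\sum_Q\gamma_Q|Q|\langle v\rangle_Q^2$. On $\mathcal G$, whenever $|\lambda/\bar\lambda-1|\le\eta\le1/2$,*
$$\mathcal E\le C\eta^2h^2+V,$$
*where $V\geq0$ does not depend on $\lambda$ and $EV\lesssim h^4+1/(nh^d)$.*

**Proof.** Integration by parts gives $\int_{\mathcal X}\alpha=0$. Since $c\in C^{2m}$, it also gives $\int_{\mathcal X}\alpha c=O(\bar\lambda)$. Using $u_{\mathcal K}-u_0=v-\kappa_0+\kappa c$ on $\mathcal X$, we find
$$\bar\lambda\langle u_0,u_{\mathcal K}-u_0\rangle=\int_{\mathcal X}\alpha v+O(\bar\lambda D).$$
Replacing $\bar\lambda$ by $\lambda$ on the left adds at most $\eta\bar\lambda\|u_0\|D\lesssim\eta h\bar\lambda^{1/2}D$. Since $\bar\lambda\le h^4$, inequality (10) becomes
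$$\sum_Q\Big(\Lambda_Q+\int_Q\alpha v\Big)+\tfrac\lambda4D^2\le C(h^4+\eta^2h^2).\tag{13}$$

On outer cubes $\alpha=0$. On wild inner cubes the summand is nonnegative, because $\int_Q|\alpha|\lesssim h|Q|$. On tame inner cubes, (12) with the function $\pi$ of Lemma 7 bounds the summand below by
$$-C(h^2|Q|+Z_Q)(\langle v\rangle_Q+[v]_Q)-T_Q .$$
Lemma 7 also gives $\sum ET_Q\lesssim h^4$. Define
$$\mathcal E_{\rm in}=\sum_{\rm inner}h|Q|(\langle v\rangle_Q+[v]_Q)^2,\qquad V_1=\sum_{\rm inner}\frac{(h^2|Q|+Z_Q)^2}{h|Q|}.$$
There are $O(h^{1-d})$ inner cubes, so $EV_1\lesssim h^4+1/(nh^d)$. By (13), Lemma 8 and the Cauchy–Schwarz inequality,
$$\mathcal E_{\rm out}+\lambda D^2\lesssim h^4+\eta^2h^2+V_0+\sum T_Q+(\mathcal E_{\rm in}V_1)^{1/2}.\tag{14}$$

Because $\nabla z\ne0$, each inner cube $Q$ has an outer cube $Q^*$ of side $\asymp h$ within distance $O(h)$. Let $\tilde Q\subset\mathcal X$ be a cube of side $\asymp h$ containing both. Approximating $v$ on $\tilde Q$ by a polynomial of degree below $m$ gives $\|v\|_Q\lesssim\|v\|_{Q^*}+[v]_{\tilde Q}$. Therefore
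$$\langle v\rangle_Q+[v]_Q\lesssim\langle v\rangle_{Q^*}+[v]_{\tilde Q}.$$
The cubes $\tilde Q$ have bounded overlap, so $\mathcal E_{\rm in}\lesssim\mathcal E_{\rm out}+\lambda D^2$. Substituting this into (14) proves the lemma. ■

**Proof of Theorem 4.** Part (i). We treat $t\ge t_0$. The case $t\le-t_0$ follows by exchanging the labels.

**Step I: Large $\lambda$.** Work in the setting of Lemma 9. Since $F(0)=0$, there is $a_2>0$ such that $|u_0|\le t_0/2$ on $U=\{a_2h\le z\le2a_2h\}$. This set has volume $\asymp h$.

A correct action at a point of $U$ requires $v\ge t_0/2$ there. The cubes in which this occurs have total volume $\lesssim\mathcal E/h$. Fix a small $\eta$. On $\mathcal G\cap\{V\le\eta^2h^2\}$, the action is then wrong on half of $U$, and $R_t\gtrsim h^2$.

Apply this to the values $h_i^{2m+1}=\lambda_0(1+\eta)^{-i}$ with $h_i\ge K_0\epsilon_n$. By Markov's inequality, the total failure probability is at most
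$$C\sum_i\Big(h_i^2+\frac1{nh_i^{d+2}}\Big)+o(1)\le C'\big(\lambda_0^{2/(2m+1)}+K_0^{-d-2}\big)+o(1).$$
This is below $\delta/2$ for small $\lambda_0$ and large $K_0$. The claim follows for $\lambda\ge(K_0\epsilon_n)^{2m+1}$. Constants below may depend on $K_0$.

**Step II: Regularity for small $\lambda$.** Cover the remaining range by $O(\log n)$ values $\bar\lambda=2^{-i}(K_0\epsilon_n)^{2m+1}$, $i\ge0$. Take
$$r\asymp(n\bar\lambda^2)^{1/(4m-d)},\qquad w=(nr^d)^{-1/2}\asymp2^{id/(4m-d)}\epsilon_n.$$
Then (8) holds. Its last condition uses $\varsigma<2m/d$.

We have $\lambda\|u_0\|^2\lesssim w^2$, so (10) gives $\sum\Lambda_Q+\lambda D^2/4\lesssim w^2$. On a tame inner cube, (12) with $\pi=0$ and (9) give
$$\Lambda_Q+\varepsilon\lambda\int_Q|\nabla^mv|^2\ge-C\Big(w|Q|+\frac{Z_Q^2}{w|Q|}\Big).$$
Together with Lemma 8, this shows that on $\mathcal G$
$$\lambda D^2+\sum_{\text{wild inner}}|Q|\le V_i',\qquad EV_i'\lesssim w^2,$$
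where $V_i'$ is common to all $\lambda\in[\bar\lambda/2,2\bar\lambda]$. For a large $K_1$, with probability at least $1-\delta/4$, we have $V_i'\le K_1(1+i)^2w^2$ for all $i$.

Call the $J\asymp w/r^d$ inner cubes in $\{z\ge w\}$ *test cubes*. Since $w\le n^{-a/2}$, only $o(J)$ of them are wild. By (9), $\sum[v]_Q^2\lesssim K_1(1+i)^2J$ over the test cubes. Hence, for any fixed $p_0>0$, all but $p_0J/4$ of them satisfy
$$\|\hat u_\lambda\|_Q\le M_i:=C(K_1,p_0)(1+i).\tag{15}$$
On such a cube, $\hat u_\lambda$ varies by at most $1/2$ over distances $\vartheta r$, where $\vartheta\asymp M_i^{-2}$.

**Step III: Adverse noise forces an error.** Let $Q$ be a test cube satisfying (15), and let $Q'$ be the concentric cube of half the side. Let $\chi\ge0$ be a rescaled copy of a fixed smooth bump, with height one, radius $\zeta r$ and support in $Q$. Then
$$\langle u_{\mathcal K},\chi\rangle=\int(\hat u_\lambda+\kappa c)[(1-\Delta)^m-1]\chi+\int u_{\mathcal K}\chi .$$
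Move the derivatives onto $c$ in the term containing $\kappa$. Step II gives $\lambda(\kappa+\|u_{\mathcal K}\|_\infty)=o(w)$, and $\lambda r^{-2m}\asymp w$. Therefore
$$|\lambda\langle u_{\mathcal K},\chi\rangle|\le Cw\Big(1+\zeta^{-2m}\sup_{\operatorname{supp}\chi}|\hat u_\lambda|\Big)\int\chi,\tag{16}$$
with $C$ independent of $K_1$ and $p_0$ for large $n$.

We first show that $\hat u_\lambda\le2$ on $Q'$. Otherwise $\hat u_\lambda>1$ on the support of a bump with $\zeta=\vartheta$. Optimality in the direction $-\chi$ then gives
$$E_n[\psi\chi1\{Y=-1\}]\le|\lambda\langle u_{\mathcal K},\chi\rangle|.$$
Here $M_i$ and $1/\vartheta$ are at most powers of $\log n$. On $\mathcal G$, the left-hand side is at least $a_0\int\chi-Z_Q\|\chi\|_Q\ge\frac12a_0\int\chi$. By (16), the right-hand side is $o(\int\chi)$. This is a contradiction.

Now fix a bump $\chi_Q$ of radius $r/4$ supported in $Q'$, and suppose that $\hat u_\lambda>-1$ throughout $Q'$. The derivative of the empirical loss in the direction $-\chi_Q$ is then at most $E_n[\psi Y\chi_Q]$. Since $|\hat u_\lambda|\le2$ on $Q'$, optimality and (16) give
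$$E_n[\psi Y\chi_Q]\ge-C_3w|Q|,\tag{17}$$
where $C_3$ does not depend on $K_1$ or $p_0$.

Call a test cube *adverse* if (17) fails. This event does not involve the estimator. An adverse cube that satisfies (15) contains a point of $Q'$ with $\hat u_\lambda\le-1$. It therefore contains a ball of radius $\vartheta r$ on which the action is wrong.

**Step IV: Counting adverse cubes.** By Bernstein's inequality, with probability $1-O(n^{-2})$, both $E_n\chi_Q$ and $E_n\chi_Q^2$ are $\asymp|Q|$ for every test cube. Condition on such covariates.

The variables $E_n[\psi Y\chi_Q]$ are then independent across cubes. Their means are $O(w|Q|)$, and their standard deviations are $\asymp\sqrt{|Q|/n}=w|Q|$. By the Berry–Esseen theorem, each cube is adverse with probability at least some $p_0>0$ that does not depend on $K_1$. We use this $p_0$ in (15).

When $d\ge2$, the number $J\gtrsim\epsilon_n^{1-d}$ grows at least as a power of $n$. By Hoeffding's inequality, with probability tending to one there are at least $p_0J/2$ adverse cubes at every scale $i$. At least $p_0J/4$ of them satisfy (15). Hence
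$$R_t(\hat u_\lambda)\gtrsim J(\vartheta r)^dw\asymp\frac{2^{2id/(4m-d)}}{(1+i)^{2d}}\,\epsilon_n^2\gtrsim\epsilon_n^2.$$
In this range $\lambda^{2/(2m+1)}\lesssim\epsilon_n^2$, so part (i) is proved.

Part (ii). Put $\bar\lambda=q\mu_nE\psi$. Then $\lambda/\bar\lambda\to1$ in probability, so one partition suffices. If $\bar\lambda\ge(K_0\epsilon_n)^{2m+1}$ with $K_0$ large, Step I gives $R_t\gtrsim\epsilon_n^2$ with probability at least $1/2$.

Otherwise use Steps II–IV with a single real value of $i$. The condition $d\ge2$ was needed only to concentrate the fraction of adverse cubes. This fraction has conditional mean at least $p_0$, so it is at least $p_0/2$ with probability at least $p_0/2$. Choose $K_1$ so that Step II fails with probability at most $p_0/4$. Then $R_t\gtrsim\epsilon_n^2$ with probability at least $p_0/4-o(1)$.

Part (iii). Apply Lemma 9 with $h^{2m+1}=q\mu_nE\psi$ and $\eta=1/2$. The inner cubes contribute $O(h^2)$ to the regret. An error on an outer cube requires $|v|\ge1-|t|$ somewhere in it, so the outer cubes contribute $O(\mathcal E)$. The exceptional events have probability $O(n^{-2})$. The expected regret is thus $\lesssim h^2+1/(nh^d)\asymp\epsilon_n^2$. ■

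**Proof of Proposition 5.** For $m=2$, let $y_0=45^{1/5}$ and let $F$ be the odd function with
$$F'(y)=\frac{15}{8y_0}\big(1-y^2/y_0^2\big)_+^2 .$$
Then $F(y_0)=1$ and $F^{(4)}=y$ on $(-y_0,y_0)$, and $F'''$ jumps downward at $y_0$. So $F$ has the properties in Lemma 6. In addition, $F(y)\gtrsim\min(y,1)$ for $y\ge0$.

Apply Lemma 9 with $h^5=\mu_nE\psi$ and $\eta=h$. Its conditions hold with probability $1-O(n^{-2})$. By Lemma 7(i), an error at threshold zero at a point of an inner cube $Q$ requires $|z|\lesssim h(h+\langle v\rangle_Q)$. Since $\nabla z\ne0$, such points occupy volume $\lesssim|Q|(h+\langle v\rangle_Q)$. The cube therefore contributes $\lesssim h|Q|(h+\langle v\rangle_Q)^2$ to the regret.

The outer cubes contribute $O(\mathcal E)$ as before, so $R_0\lesssim h^4+\mathcal E$. The expected regret is $\lesssim h^4+1/(nh^d)\asymp n^{-4/(d+4)}$. ■

## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528.

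Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633.

Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Communications in Partial Differential Equations*, 9:271–312.

Blaschzyk, I. and Steinwart, I. (2019). Improved classification rates for localized SVMs. arXiv:1905.01502.

Cabannes, V. and Vigogna, S. (2023). A case of exponential convergence rates for SVM. *AISTATS*. arXiv:2205.10055.

Cao, K., Wei, C., Gaidon, A., Arechiga, N., and Ma, T. (2019). Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*.

Chang, Y., Park, J. Y., and Yan, G. (2026). Using SVM to estimate and predict binary choice models. arXiv:2601.22659.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. *COLT*. arXiv:1211.0616.

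Elliott, G. and Lieli, R. P. (2013). Predicting binary outcomes. *Journal of Econometrics*, 174:15–26.

Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*, 68:4236–4245.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18:191–219.

Kini, G. R., Paraskevas, O., Oymak, S., and Thrampoulidis, C. (2021). Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*.

Kitagawa, T., Sakaguchi, S., and Tetenov, A. (2026). Constrained classification and policy learning. arXiv:2106.12886, revised version.

Li, Y. and Shawe-Taylor, J. (2003). The SVM with uneven margins and Chinese document categorization. *PACLIC 17*.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17:497–510.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 40:2733–2763.

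Sun, Y. (2024). Support vector decision making. Manuscript, Department of Economics, UC San Diego.
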